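# WHEN OFFLINE BIAS HAS ROW AND COLUMN EFFECTS: THE ROLE OF GIRTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline rewards stay useful after a shift shared by all actions, and a remaining bias of diameter $\beta$ then costs at most $\beta$ per round. Actions often have two attributes, however, and each attribute value may shift separately. We determine the cost of the residual when all such row and column shifts are unrestricted. Regard the actions as edges of a bipartite graph, and let $e_\ell$ be the largest number of them containing no cycle of length at most $2\ell$. With $M$ context cells, $T$ target rounds, ample source data and small $\beta$, the minimax regret is $(\ell+o(1))\beta T$ whenever $e_\ell\log^2T\ll\beta^2T/M\ll e_{\ell-1}$. The multiplier of the residual is therefore an integer. On a full $m\times m$ catalog with $\beta^2T/M=m^{1+\theta}$, it equals $2,3,4,6$ on four explicit intervals of $\theta$. The statement that it equals $k+1$ on every interval $1/(k+1)<\theta<1/k$ is equivalent to the exponent form of the Erdős girth conjecture. In a single cell, a learner that is not told $\beta$ and remains rate-optimal at $\beta=0$ faces the same steps with $\theta$ halved.

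## 1 Introduction

The quotient model of Anonymous (2026) leaves the common level of offline bias free and bounds only its diameter across actions. This suits an email campaign in which every response rate moves together. Suppose, however, that a message combines a subject line with an offer. One subject line may go stale while one offer comes into season. The bias then has a large diameter, although the historical table still describes how subject lines and offers interact. The natural remedy is to leave subject-line and offer effects free as well, and to bound only what remains. We ask how much regret one unit of this remainder causes.

Earlier guarantees leave a polynomial gap. MIN-UCB bounds the bias of each action (Cheung & Lyu, 2024), and Han et al. (2026) use direction-dependent bounds on a linear parameter. Our model can be treated as a misspecified linear bandit by adding the source estimate as a feature. For $m$ attribute values, the bound of Lattimore et al. (2020) then multiplies the residual by $\sqrt m$, up to logarithms. That factor is necessary for general features (Du et al., 2020; Lattimore et al., 2020). Smaller factors have been obtained for sparse parameters (Dong & Yang, 2023) and kernel classes (Maran & Szepesvári, 2026).

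The closest feature-dependent result is in Section 4 of Lattimore et al. (2020). It determines the best uniform estimation error from noiseless queries within a factor of two, but gives no corresponding lower bound for choosing an action. For row and column effects we obtain the leading constant of the regret itself (Table 1). There are three contributions.

**Table 1:** Regret attributable to a residual bias of size $\beta$.

| Result | Unrestricted bias directions | Residual term |
|---|---|---|
| Cheung & Lyu (2024) | none | $O(\beta T)$ |
| Anonymous (2026) | common level | $O(\beta T)$ |
| Lattimore et al. (2020), applied here | rows and columns | $O(\sqrt m\,\beta T\log T)$ |
| This paper | rows and columns | $O(\beta T\log m)$ always; exactly $(\ell+o(1))\beta T$ between thresholds |

**An integer multiplier.** Upper and lower bounds for every catalog show that the multiplier is set by its largest subgraphs without short cycles. For the full catalog, locating its steps is equivalent to the girth problem of Erdős (1964) (Section 4).

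**A rule that attains the constant.** Chain search carries target measurements along short paths and plays the action whose smallest prediction is largest (Section 3). Counting measurements through forbidden cycles comes from greedy spanners (Althöfer et al., 1993), and girth lower bounds are familiar from distance oracles (Thorup & Zwick, 2005). A direct spanner argument gives the multiplier $2\ell$. Grouping actions by their unknown residuals, in the analysis only, reduces it to $\ell$.

**The price of an unknown residual.** Without a supplied bound, the best multiplier rises from 2 to 3, from 2 to 4, or from 3 to 6 on explicit ranges. One learner attains all these values simultaneously (Section 5).

## 2 The Row–Column Bias Model

We use the sampling protocol of Anonymous (2026). There are $M$ cells, $K\ge2$ actions and $T\ge MK$ rounds. Contexts $X_t$ are independent and uniform. After seeing $X_t$, the learner selects $A_t$ and receives a Bernoulli reward with mean $\mu_{X_t,A_t}$. Regret is
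$$R_T=\sum_{t\le T}\Big(\max_a\mu_{X_t,a}-\mu_{X_t,A_t}\Big).$$
Beforehand, the learner receives $N/(MK)\ge1$ independent Bernoulli observations of each pair $(x,a)$, with mean $\nu_{x,a}$ and empirical mean $\hat\nu_{x,a}$. Source data, contexts, reward streams and learner randomness are independent.

The *catalog* is a known bipartite multigraph $G$ without isolated vertices. Action $a$ is an edge joining $\mathrm{row}(a)$ to $\mathrm{col}(a)$, and $m$ is the size of the larger side. Write $\|b\|_{\rm osc}=\max_ab_a-\min_ab_a$ and
$$\|b\|_G=\min_{\phi}\big\|\big(b_a-\phi_{\mathrm{row}(a)}-\phi_{\mathrm{col}(a)}\big)_a\big\|_{\rm osc},$$
where $\phi$ ranges over real functions on the vertices. We assume
$$\|\nu_x-\mu_x\|_G\le\beta\qquad\text{for every cell }x.\tag{1}$$
Let $\mathfrak R(\beta)$ be the minimax expected regret over all source and target means satisfying (1), with $\beta$ supplied. A catalog with one row and one column recovers the model of Anonymous (2026). The reward tables themselves need not be close to additive.

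**Short cycles in the catalog.** Let $e_\ell$ be the largest number of edges in a subgraph of $G$ with no cycle of length at most $2\ell$. Two parallel edges count as a cycle of length two. Thus $K=e_0\ge e_1\ge\dots\ge m$.

A graph with average degree $d\ge2$ and girth at least $2\ell+2$ has at least $2(d-1)^\ell$ vertices (Alon et al., 2002). Hence
$$e_\ell\le m^{1+1/\ell}+m\qquad(\ell\ge1).\tag{2}$$
For the full catalog $G=K_{m,m}$, the exponent form of the girth conjecture states that
$$e_k=m^{1+1/k-o(1)}.\tag{$\mathrm{GC}_k$}$$
This is trivial for $k=1$. It holds for $k=2$ by projective planes (Reiman, 1958), and for $k=3,5$ by generalized quadrangles and hexagons (Benson, 1966). To our knowledge, all other cases are open.

## 3 Learning along Short Chains

Chain search runs separately in each cell, so we omit $x$. Its parameters are integers $\ell,J\ge1$ and a tolerance $\delta\in(0,1]$. Put
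$$z=\log(2T^2),\qquad\varepsilon=2^{-J},\qquad q=\lceil2\ell/\delta\rceil,\qquad P=Jqe_\ell+1.$$

**Records and indices.** A *record* consists of an action and a confidence interval $[L,U]$ for its target mean. A *chain for $a$* is a sequence of $2k-1$ records, with $1\le k\le\ell$, whose actions $a_1,\dots,a_{2k-1}$ form a walk from $\mathrm{row}(a)$ to $\mathrm{col}(a)$. Its value is
$$V=\hat\nu_a+\sum_{i\text{ odd}}(U_i-\hat\nu_{a_i})-\sum_{i\text{ even}}(L_i-\hat\nu_{a_i}).\tag{3}$$
The alternating signs cancel the shifts of all intermediate vertices. The *index* $I(a)$ is the minimum of $1$ and the values of all chains for $a$.

**Episodes.** An episode selects an action $a$ of largest index and freezes $I=I(a)$. In stage $j=1,2,\dots$, it draws $\lceil2z4^j\rceil$ fresh rewards from $a$ and forms the interval $[L,U]$ of width $2^{-j}$ centered at their mean. The episode ends when
$$j=J\qquad\text{or}\qquad I-U\ge4\ell\,2^{-j},\tag{4}$$
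and its last interval becomes a record. After $P$ episodes, the search returns the action of the record with the largest $L$.

The rule never uses $\beta$. Indices are shortest walks with a bounded number of steps and can be computed by dynamic programming. Any upper bound on $e_\ell$, such as (2), may replace $e_\ell$ in both the rule and its guarantee.

## 4 When the Residual Is Multiplied by an Integer

Write $\bar\beta=\beta+\sqrt{2MK\log K/N}$.

**Theorem 1** (Upper and lower bounds for every catalog). *Let $\ell\ge1$ be an integer and $\delta\in(0,1]$. For a suitable $J$, running chain search in each cell and then playing its output gives*
$$\mathbb ER_T\le(\ell+\delta)\bar\beta T+421\,z\sqrt{\ell^3Me_\ell T/\delta}.\tag{5}$$
*For every $0\le h\le\min\{\ell\beta,1/8\}$,*
$$\mathfrak R(\beta)\ge hT\left[1-\frac1{e_{\ell-1}}-\sqrt{\frac{10h^2T}{M}\Big(\frac1{e_{\ell-1}}+4h\Big)}\,\right].\tag{6}$$

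A cell has time to measure about $\beta^2T/M$ actions to accuracy $\beta$. If this number far exceeds $e_\ell$, the measured actions must close short cycles, which confirm the learner's predictions. If it is far below $e_{\ell-1}$, an improvement of size $\ell\beta$ can be hidden on any edge of a large subgraph without short cycles. Appendices A and B prove the two bounds, and Appendix C derives the remaining results of this section.

**Corollary 1** (Integer multiplier). *Fix $\ell\ge1$. Along any sequence of problems with $\beta^3T/M\to0$ and $\beta^2N/(MK\log K)\to\infty$,*
$$\boxed{\;e_\ell\log^2T\ll\frac{\beta^2T}{M}\ll e_{\ell-1}\quad\Longrightarrow\quad\mathfrak R(\beta)=(\ell+o(1))\,\beta T.\;}$$
*Here $u\ll v$ means $u/v\to0$.*

**Corollary 2** (Rate for all parameters). *For $m\ge2$, up to universal constants and powers of $\log T$,*
$$\mathfrak R(\beta)\asymp T\min\Big\{\sqrt{MK/T},\ \sqrt{Mm/T}+\beta+\sqrt{MK/N}\Big\}.$$

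**The full catalog.** Take $G=K_{m,m}$, let $m\to\infty$, and fix any sequences $M,T,N$ with
$$T\ge Mm^6,\qquad\log T=m^{o(1)},\qquad N\ge mT.\tag{7}$$
For $\theta\in(0,1)$, set
$$\beta_\theta=\sqrt{Mm^{1+\theta}/T},\qquad \Gamma_m(\theta)=\frac{\mathfrak R(\beta_\theta)}{\beta_\theta T}.$$
As $\theta$ goes from 0 to 1, $\beta_\theta T$ goes from the cost $\sqrt{MmT}$ of learning the shifts to the cost $\sqrt{MKT}$ of ignoring the source.

**Theorem 2** (Equivalence with the girth conjecture). *Under (7), for every $\theta\in(0,1)$,*
$$\tfrac12(1+1/\theta)\le\liminf_m\Gamma_m(\theta)\le\limsup_m\Gamma_m(\theta)\le\lfloor1/\theta\rfloor+1.$$
*Moreover, for every integer $k\ge1$,*
$$\boxed{\;\Gamma_m(\theta)\to k+1\ \text{ for all }\theta\in\Big(\frac1{k+1},\frac1k\Big)\quad\Longleftrightarrow\quad(\mathrm{GC}_k).\;}$$

**Table 2:** Unconditional consequences of Theorem 2.

| Range of $\theta$ | Asymptotic multiplier | Subgraph in the lower bound |
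|---|---|---|
| $(1/2,1)$ | $2$ | full catalog |
| $(1/3,1/2)$ | $3$ | projective plane |
| $(1/4,1/3)$ | $4$ | generalized quadrangle |
| $(1/5,1/4)$ | between $4$ and $5$ | generalized quadrangle |
| $(1/6,1/5)$ | $6$ | generalized hexagon |

**The role of the source table.** If $\nu$ were constant on the full catalog, evaluating one column and then its best row would locate a $2\beta$-optimal action. A general source table can confine the competitive actions to any subgraph. The other actions are then too costly to use for comparisons, and the cycles of that subgraph determine the regret.

## 5 Paying for an Unknown Residual

In Corollary 1, the learner needs $\beta$ to choose the chain length. We now withhold it. Take $M=1$ and the full catalog under (7), and let $r(\beta)$ be a learner's worst-case expected regret under (1). Call the learner *rate-optimal at zero* if $r(0)\le m^{o(1)}\sqrt{mT}$. By Corollary 2, this is the minimax rate at $\beta=0$.

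**Theorem 3** (Multiplier without a supplied bound).

*(a) One learner that does not receive $\beta$ is rate-optimal at zero and satisfies, for every $\theta\in(0,1)$,*
$$\limsup_m\frac{r(\beta_\theta)}{\beta_\theta T}\le\lfloor2/\theta\rfloor+1.$$

*(b) If $(\mathrm{GC}_k)$ holds and $0<\theta<\min\{1,2/k\}$, every learner that is rate-optimal at zero satisfies*
$$\liminf_m\frac{r(\beta_\theta)}{\beta_\theta T}\ge k+1.$$

The two bounds coincide when $2/(k+1)<\theta<2/k$. Unconditionally, the optimal multiplier therefore rises from 2 to 3 on $(2/3,1)$, from 2 to 4 on $(1/2,2/3)$, and from 3 to 6 on $(1/3,2/5)$.

The reason is that exploration must stay affordable when the source is exact. This reduces the number of measurable actions from $m^{1+\theta}$ to $m^{1+\theta/2}$. The proof, in Appendix D, combines our construction with the favored-action argument of Lattimore (2015).

## 6 Discussion and Conclusion

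Leaving row and column shifts free adds $\sqrt{MmT}$ to the regret and multiplies the residual by a factor determined by girth. We identify that factor for every catalog in terms of the numbers $e_\ell$, but we do not resolve any open case of the girth conjecture. The exact constants require a small residual and separation from the thresholds, and Theorem 3 concerns one cell. We leave open the behavior at the thresholds and the case of three attributes, where paths no longer cancel the shifts.

## A Chain Search for Bernoulli Rewards

### A.1 The guarantee in one cell

Give each stage, in order of its first pull, its own independent stream of reward randomness. Its action and sample size are fixed before that stream is read. By Hoeffding's inequality, its interval misses the target mean with probability at most $2e^{-z}=T^{-2}$. At most $T$ stages begin across all cells. Hence the event $\mathcal E$ that every completed interval covers its mean has probability at least $1-1/T$.

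Fix a cell. Put $\mu^*=\max_a\mu_a$ and $B=\beta+\|\hat\nu-\nu\|_{\rm osc}$. The source errors are sub-Gaussian with variance proxy $MK/(4N)$. The maximal inequality, applied to the errors and to their negatives, gives $\mathbb EB\le\bar\beta$.

**Proposition 1** (Cost and accuracy of the search). *On $\mathcal E$:*

1. *the search takes at most $4zP/\varepsilon^2$ pulls;*
2. *its first $n$ pulls have regret at most $\ell Bn+60\ell zP/\varepsilon$;*
3. *if it finishes, its output has gap at most $(\ell+\delta)B+2\ell\varepsilon$.*

*Proof.* By (1), we can write
$$\mu_a-\hat\nu_a=\phi_{\mathrm{row}(a)}+\phi_{\mathrm{col}(a)}+\rho_a,\qquad\rho_a\in[0,B].$$
Along a chain for $a$, the alternating sum of the vertex terms telescopes to $\phi_{\mathrm{row}(a)}+\phi_{\mathrm{col}(a)}$. Thus (3) becomes
$$V=\mu_a+D+S,\qquad D=\sum_{i\text{ odd}}\rho_{a_i}-\sum_{i\text{ even}}\rho_{a_i}-\rho_a,\tag{8}$$
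where
$$S=\sum_{i\text{ odd}}(U_i-\mu_{a_i})+\sum_{i\text{ even}}(\mu_{a_i}-L_i).$$
On $\mathcal E$, $S$ lies between zero and the sum of the interval widths. The sum $D$ has $k\le\ell$ terms of each sign, so $D\ge-\ell B$. Therefore $I(a)\ge\mu_a-\ell B$ for every action. In particular, the frozen index of every episode satisfies
$$I\ge\mu^*-\ell B.\tag{9}$$

*Cost.* Stage $j$ uses at most $3z4^j$ pulls. Summing over $j\le J$ and over the $P$ episodes proves part 1.

If an episode on $a$ reaches stage $j$, then $I-\mu_a\le10\ell2^{-j}$. For $j=1$, this follows from $I\le1$. For $j>1$, the preceding stage failed the test (4), so
$$I-\mu_a<(4\ell+1)2^{-(j-1)}\le10\ell2^{-j}.$$
By (9), each pull in stage $j$ has gap at most $\ell B+10\ell2^{-j}$. The second terms sum to at most $\sum_{j\le J}30\ell z2^j\le60\ell z/\varepsilon$ per episode. This proves part 2.

*Accuracy.* Divide $[0,B]$ into $q$ intervals of length $B/q$, using one interval if $B=0$. Classify each episode by its final stage and by the interval containing the residual of its action. There are at most $Jq$ classes, so some class contains more than $e_\ell$ episodes. Let $\omega$ be the common width of its records.

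Some episode in this class has a chain made of earlier records from the class. Indeed, if an action repeats, its earlier record is such a chain. Otherwise, the class contains a cycle of length at most $2\ell$, and we take the latest episode on that cycle.

For this episode and chain, all residuals in (8) lie in one interval. Hence $D\le\ell B/q\le\delta B/2$, and
$$I-\mu_a\le\delta B/2+(2\ell-1)\omega.\tag{10}$$
If the episode ended in stage $J$, then $\omega=\varepsilon$. Otherwise, (4) gives $4\ell\omega\le I-U\le I-\mu_a$, and (10) yields $2\ell\omega\le\delta B/2$. In either case, its record satisfies
$$L\ge\mu_a-\omega\ge I-\delta B/2-2\ell\omega\ge\mu^*-(\ell+\delta)B-2\ell\varepsilon.$$
The mean of the output is at least the largest recorded $L$, which proves part 3. ∎

### A.2 Proof of the upper bound (5)

Put $\varepsilon_0=z\sqrt{Mqe_\ell/T}$ and note that $q\le3\ell/\delta$. If $\varepsilon_0\ge1$, the right side of (5) exceeds $T$. Otherwise, let $J$ be the smallest positive integer with $2^{-J}\le\varepsilon_0$. Then
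$$\varepsilon_0/2\le\varepsilon\le\varepsilon_0,\qquad J\le1+\tfrac12\log_2T\le z,\qquad P\le2zqe_\ell.$$
Let $T_x$ count the visits to cell $x$. Whether or not the searches finish, Proposition 1 gives, on $\mathcal E$,
$$R_T\le(\ell+\delta)\sum_xB_xT_x+2\ell\varepsilon T+\frac{60\ell zMP}{\varepsilon}\le(\ell+\delta)\sum_xB_xT_x+242\ell\varepsilon_0T.$$
Each $B_x$ is independent of $T_x$. The event $\mathcal E^c$ adds at most $1\le\ell\varepsilon_0T$ to the expectation. Since $243\sqrt3<421$, this proves (5). ∎

## B Hiding an Improved Action

### B.1 The perturbation

**Proposition 2** (One raised edge). *Let $H\subseteq G$ have no cycle of length at most $2\ell-2$. For every edge $a\in H$ and every $h\ge0$, there is $w^a\in[-h,h]^K$ such that*
$$w^a_a=h,\qquad w^a_c=0\ \text{ for }c\in H-a,\qquad\|w^a\|_G\le h/\ell.$$

*Proof.* By scaling, take $h=\ell$. Let $d(v)$ be the distance from $\mathrm{row}(a)$ to $v$ in $H-a$. Define
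$$f(v)=\max\{0,\ \ell-1-\lfloor d(v)/2\rfloor\},$$
with $f(v)=0$ at unreachable vertices. Then $f(\mathrm{row}(a))=\ell-1$. The cycle condition gives $d(\mathrm{col}(a))\ge2\ell-1$, so $f(\mathrm{col}(a))=0$.

Reachable rows have even distance, and reachable columns have odd distance. The endpoints of an edge $c\in H-a$ are either both unreachable or at distances differing by one. Therefore
$$\rho_c:=f(\mathrm{col}(c))-f(\mathrm{row}(c))\in\{0,1\}.$$
Set $\rho_a=1$, and set $\rho_c=0$ outside $H$. The vector
$$w^a_c=f(\mathrm{row}(c))-f(\mathrm{col}(c))+\rho_c$$
has all the stated properties. ∎

### B.2 Proof of the lower bound (6)

Choose $H$ as in Proposition 2, with $e=e_{\ell-1}$ edges. In every cell, let the source table $\nu$ equal $1/2$ on $H$ and $1/4$ elsewhere. Independently for each cell, draw $a$ uniformly from $H$ and use the target table $\nu+w^a$. These instances satisfy (1) and share one source law. Action $a$ is optimal, the other actions of $H$ have gap $h$, and actions outside $H$ have gap at least $1/4$.

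Fix a cell. Condition on the context sequence and on the draws in the other cells, and let $n$ be the number of visits to this cell. Cut the transcript just before any pull that would bring the cell's number of pulls outside $H$ above $4hn$. Let $n_a$ count its pulls of $a$ in the cut transcript.

When $a$ is the raised edge, the cell's regret over the whole horizon is at least $h(n-n_a)$. If no cut occurs, this holds because every other action has gap at least $h$. If a cut occurs, the pulls outside $H$ alone cost more than $hn$.

Let $\mathbb P_a$ be the law of the cut transcript, and let $\mathbb P_0$ be its law when this cell has target table $\nu$. All means lie in $[1/8,5/8]$. On that interval,
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2.$$
The two target tables differ only at $a$ and outside $H$, by at most $h$ in each coordinate. The divergence between transcript laws is the sum of the action divergences weighted by expected pull counts (Lattimore & Szepesvári, 2020, Lemma 15.1). Thus
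$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le10h^2(\mathbb E_0n_a+4hn).\tag{11}$$
Pinsker's inequality, Jensen's inequality and $\sum_{a\in H}n_a\le n$ give
$$\frac1e\sum_{a\in H}\mathbb E_an_a\le\frac ne+n\sqrt{5h^2n(1/e+4h)}.$$
Finally, $n$ is binomial with mean $\lambda=T/M\ge1$, so
$$\mathbb En^{3/2}\le\sqrt{\mathbb En\,\mathbb En^2}\le\lambda\sqrt{2\lambda}.$$
Averaging and summing over cells shows that the Bayes regret is at least the right side of (6). ∎

## C Consequences of the Two Bounds

**Proof of Corollary 1.** The hypotheses imply $\bar\beta/\beta\to1$, $\beta\to0$ and $e_{\ell-1}\to\infty$. For fixed $\delta$, the second term of (5) is $o(\beta T)$. Letting $\delta\downarrow0$ gives the upper limit $\ell$. For the lower limit, take $h=\ell\beta$ in (6). The bracket tends to one. ∎

**Proof of Corollary 2.** We use Theorem 1 of Anonymous (2026). Under $\|\nu_x-\mu_x\|_{\rm osc}\le\beta$, it bounds the minimax regret below by a universal constant times
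$$T\min\{\sqrt{MK/T},\ \beta+\sqrt{MK/N}\},$$
and above by the same expression up to logarithms. Without source data, the expression is $\sqrt{MKT}$.

For our upper bound, either ignore the source or apply (5) with $\delta=1$ and $\ell=\lceil\log_2m\rceil$. In the latter case, (2) gives $e_\ell\le3m$.

Our class contains theirs, so their lower bound applies. It also contains every instance with constant source means and target means depending only on the endpoint in the larger side. These form an $m$-action problem with an uninformative source, whose minimax regret is at least a constant times $\sqrt{MmT}$. The larger of these two lower bounds has the claimed order. ∎

**Proof of Theorem 2.** Under (7), we have $\bar\beta/\beta_\theta\to1$, $z=m^{o(1)}$, and
$$\beta_\theta^3T/M\le m^{3(1+\theta)/2-3}\to0.$$
Fix $k\ge1$ and $\eta>0$. Apply (5) with $\ell=k$ and arbitrarily small $\delta$, and apply (6) with $\ell=k+1$ and $h=(k+1)\beta_\theta$. Along any subsequence,
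$$e_k\le m^{1+\theta-\eta}\ \Longrightarrow\ \limsup\Gamma_m(\theta)\le k,\tag{12}$$
$$e_k\ge m^{1+\theta+\eta}\ \Longrightarrow\ \liminf\Gamma_m(\theta)\ge k+1.\tag{13}$$
The upper bound follows from (2) and (12) with $k=\lfloor1/\theta\rfloor+1$.

For the lower bound, we use the classical deletion argument. Keep each edge of $K_{m,m}$ with probability $d/m$, where $d=\frac12m^{1/(2k-1)}$. The expected number of edges is $md$. For large $m$, the expected number of cycles of length at most $2k$ is at most
$$\sum_{s=2}^k\frac{d^{2s}}{2s}\le d^{2k}\le\frac{md}2.$$
Deleting an edge from each such cycle gives $e_k\ge\frac14m^{1+1/(2k-1)}$. Take the largest $k$ with $2k-1<1/\theta$. Then (13) applies, and $k+1\ge(1+1/\theta)/2$.

Suppose $(\mathrm{GC}_k)$ holds and $1/(k+1)<\theta<1/k$. Then (13) and the upper bound give the limit $k+1$.

Suppose instead that $(\mathrm{GC}_k)$ fails. In view of (2), there are a subsequence and a number $0<\eta<1/k-1/(k+1)$ with $e_k\le m^{1+1/k-2\eta}$. At $\theta=1/k-\eta$, (12) bounds the upper limit along this subsequence by $k$. Hence $\Gamma_m(\theta)$ does not converge to $k+1$. ∎

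## D Learning without the Residual Bound

**Proof of Theorem 3(a).** Let $\Lambda=\lceil\log_2m\rceil$ and $\delta=1/\Lambda$. Run a fresh chain search for each $\ell=1,\dots,\Lambda$ in turn. In search $\ell$, use the smallest $J\ge1$ for which
$$\varepsilon_\ell:=2^{-J}\le\frac{z^4e_\ell}{\sqrt{mT}}.$$
Spend the remaining rounds running MOSS on the $\Lambda$ outputs. Its expected regret against the best output is $O(\sqrt{\Lambda T})$ (Audibert & Bubeck, 2009).

For large $m$, the displayed threshold lies in $[T^{-1/2},1)$. Hence $\varepsilon_\ell$ is at least half of it. Also $J\le z$, $\Lambda\le z$, $q\le2z^2$ and $P\le4z^3e_\ell$. Since $e_\ell\ge m$, Proposition 1 shows that each search takes at most $64T/z^4$ rounds. On $\mathcal E$, the total regret of all searches is at most
$$64BT/z^2+480z^2\sqrt{mT}.$$
Output $\ell$ has gap at most $(\ell+1/\Lambda)B+2z^5e_\ell/\sqrt{mT}$. Therefore, for every $\beta$ and every $\ell\le\Lambda$,
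$$r(\beta)\le\Big(\ell+\frac1\Lambda+\frac{64}{z^2}\Big)\bar\beta T+2z^5e_\ell\sqrt{T/m}+O\big(z^2\sqrt{mT}\big).\tag{14}$$
By (7), $(\bar\beta-\beta)T\le2\sqrt{mT\log m}$.

At $\beta=0$, take $\ell=\Lambda$. Since $e_\Lambda\le3m$, (14) gives $r(0)\le m^{o(1)}\sqrt{mT}$.

At $\beta=\beta_\theta$, take $\ell=\lfloor2/\theta\rfloor+1$, so that $1/\ell<\theta/2$. We have $\beta_\theta T=m^{\theta/2}\sqrt{mT}$, whereas (2) gives $e_\ell\sqrt{T/m}\le2m^{1/\ell}\sqrt{mT}$. The right side of (14) is therefore $(\ell+o(1))\beta_\theta T$. ∎

**Proof of Theorem 3(b).** Choose $H$ with $e=e_k$ edges and no cycle of length at most $2k$. Put $h=(k+1)\beta_\theta$, which is at most $1/8$ for large $m$, and let $C=r(0)$. Fix $\delta\in(0,1)$ and an edge $a_0\in H$. Let $\nu$ equal $1/2+\delta h$ at $a_0$, $1/2$ on the rest of $H$, and $1/4$ elsewhere.

Let $n_a$ count all pulls of $a$, and let $n_{\rm out}$ count all pulls outside $H$. The instance with target table $\nu$ has zero bias, so its expected regret is at most $C$. Under its law $\mathbb P_0$,
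$$\sum_{a\in H-a_0}\mathbb E_0n_a\le\frac C{\delta h},\qquad\mathbb E_0n_{\rm out}\le4C.$$

For $a\in H-a_0$, take the target table $\nu+w^a$ from Proposition 2 with $\ell=k+1$. It satisfies (1) with $\beta_\theta$, and every action other than $a$ has gap at least $(1-\delta)h$. As in (11),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le10h^2(\mathbb E_0n_a+4C).$$
Pinsker's and Jensen's inequalities give
$$\frac1{e-1}\sum_{a\in H-a_0}\frac{\mathbb E_an_a}T\le\frac1{e-1}+\sqrt{\frac{5hC}{\delta(e-1)}+20h^2C}.$$
Rate optimality at zero gives $hC\le m^{1+\theta/2+o(1)}$. This is $o(e)$ by $(\mathrm{GC}_k)$ and $\theta<2/k$. Also, $h^2C\le m^{\theta-3/2+o(1)}\to0$ by (7). The right side therefore tends to zero, and some $a$ has expected regret at least $(1-\delta-o(1))hT$. Letting $\delta\downarrow0$ completes the proof. ∎
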